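\documentclass[10pt, journal, onecolumn, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{condi}{Condition}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Chernoff's Theorem with Learned Sources: The Optimal Error Probability of Finite-Alphabet Classification with Long Training Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test sequence of length $n$ comes from one of two unknown memoryless sources, and a training sequence of length $N$ is available from each. We ask how small the weighted sum of the two error probabilities can be made at the true parameters. We treat regular analytic models on a finite alphabet, at parameters where the Chernoff information $C$ has nonzero gradient. For long training sequences the answer is $\kappa n^{-1/2}\exp(-nC_{n/N})$. Here $\kappa$ is the classical constant for known sources, and $C_\ep=C-V\ep+\cdots$ solves a nonlinear fixed-point equation, with $V>0$ explicit. If $N/n\to\infty$, however slowly, one classifier attains this value within a factor $1+o(1)$ at almost every parameter, and no classifier improves on it on a set of positive measure. (For lattice likelihood ratios we assume $N=o(n^2)$, and otherwise obtain a constant factor.) If $N=\alpha n$ with $\alpha$ above a parameter-dependent threshold, the value is attained at almost every parameter and is locally minimax, both within constant factors. The classifier compares two Bayes codeword lengths for a prior tilted by $\exp(nC_{n/N})$. It follows that, apart from null sets, the Chernoff exponent is attainable if and only if $N/n\to\infty$, and the order of the known-source error probability is attainable if and only if $N$ is at least of order $n^2$.
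\end{abstract}

\section{Introduction}
\subsection{Problem Setup}
Let $\mathcal A$ be a finite alphabet, and let $\{P_\theta:\theta\in\Theta\subset\mathbb R^{d_1}\}$ and $\{P_\xi:\xi\in\Xi\subset\mathbb R^{d_2}\}$ be two known families of probability mass functions on $\mathcal A$. The true parameter $\om=(\theta,\xi)$ is unknown. We observe three independent i.i.d.\ sequences. The training sequences ${\bm y}_1,{\bm y}_2\in\mathcal A^N$ come from $P_\theta$ and $P_\xi$ respectively, and we write $\cD=({\bm y}_1,{\bm y}_2)$. The test sequence ${\bm x}\in\mathcal A^n$ comes from one of the two sources, and we must say which.

When $\om$ is known and $P_\theta\ne P_\xi$, the least error probability has exact order $n^{-1/2}e^{-nC(\om)}$, where $C$ is the Chernoff information \cite{BahadurRao}, \cite{ZhouLi}. This paper studies the following question:

{\it What replaces this formula when $\om$ has to be learned from $\cD$, and which classifier attains it?}

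\subsection{Related Work}
Ziv \cite{Ziv} and Gutman \cite{Gutman} prescribed the exponent of one error probability and optimized the other, and Zhou, Tan and Motani \cite{ZTM} refined that theory to second order. Levitan and Merhav \cite{Levitan} allowed the prescribed exponent to depend on the sources (see also \cite{LiWang}). When one source is known and its exponent is prescribed, Boroumand and Guill\'en i F\`abregas \cite{BGnp} showed that linearly many training samples give the exponents and the $n^{-1/2}$ prefactor of the likelihood ratio test. In \cite{BGmis} they expressed the sensitivity of that test to mismatch by chi-squared divergences, which reappear in our coefficient $V$. Bell and Kochman \cite{Bell} evaluated training data in the regime of nonvanishing error.

For the weighted sum of the two errors, Merhav and Ziv \cite{MerhavZiv} studied the Bayes rule with a fixed prior. Saito and Matsushima \cite{Saito}, whose work is our starting point, proposed to obtain the terms beyond the exponent from the expansion of the Bayes codeword length \cite{ClarkeBarron}. They stated that the conditional error probability has exponent $C$ when $N=\alpha n$; Remark \ref{RemCond} shows that this statement fails in general. Feder and Merhav \cite{FederMerhav} compared a universal test with the test that knows $\om$. They weighted each parameter by a negative power of its known-source error probability and asked what fraction of $C$ is attainable. Our tilted prior follows their idea of weighting.

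In source coding the price of learning is known: Clarke and Barron \cite{ClarkeBarron} evaluated it up to $o(1)$, and Rissanen \cite{Rissanen} showed that its leading term can be beaten only on a null set of parameters. We know of no counterpart for classification.

\subsection{Contribution}
We give such a counterpart for regular analytic models (Condition \ref{Cond}), at the parameters where $\nabla C\neq0$. For the model of all positive distributions on $\mathcal A$, these are all pairs of distinct sources. The optimal value of $-\ln(\text{error probability})$ is
\begin{align}
nC_{n/N}(\om)+\frac12\ln n-\ln\kappa(\om),\qquad
nC_{n/N}\sim nC-V\frac{n^2}{N}+a_2\frac{n^3}{N^2}+a_3\frac{n^4}{N^3}+\cdots,\label{Intro}
\end{align}
where the series is asymptotic in $n/N$. The precision and the sense of optimality depend on the regime.
\begin{itemize}
\item If $N/n\to\infty$, one rule attains (\ref{Intro}) almost everywhere and no rule does better on a set of positive measure. The precision is $o(1)$ if $N=o(n^2)$ or the log-likelihood ratio is nonlattice, and $O(1)$ otherwise.
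\item If $N=\alpha n$, the same rule attains (\ref{Intro}) up to $O(1)$, and no rule gains more than $O(1)$ at both $\om$ and a companion point at distance $O(1/\alpha)$. This holds on each compact subset of an open set of full measure, for $\alpha$ above a threshold that depends on the subset.
\end{itemize}
For small $\alpha$ we do not determine the optimum, but we show that for every $\alpha>0$ the exponent $C$ is attainable only on a null set. For $n\ll N\ll n^2$ we also evaluate the Bayes rule with a fixed prior, whose coefficient of $n^2/N$ can exceed $V$.

The main step is the construction of $C_\ep$. It is an exact solution of an equation that balances the type-I error at $\om$ against the type-II error at the companion point. This equation supplies one change of measure under which both the converse and the Bayes codeword lengths can be evaluated.

\subsection{Organization}
Section \ref{Formulation} defines the error probability and lists the assumptions. Section \ref{Pre} introduces the exponent, the tilted Bayes code and the change of measure. Section \ref{Main} proves the bounds, and Section \ref{Example} evaluates them for Bernoulli sources. The longer proofs are in the appendices.

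\section{Formulation of the Problem and Its Error Probability}\label{Formulation}
Let $H_1$ (resp.\ $H_2$) be the hypothesis that ${\bm x}$ comes from $P_\theta$ (resp.\ $P_\xi$), with prior probabilities $\pi_1,\pi_2>0$. We regard $\cD$ as $N$ i.i.d.\ pairs with law $G_\om:=P_\theta\otimes P_\xi$. The laws of $(\cD,{\bm x})$ under the two hypotheses are
\begin{align*}
\PP_{1,\om}:=G_\om^N\otimes P_\theta^n,\qquad \PP_{2,\om}:=G_\om^N\otimes P_\xi^n .
\end{align*}

\begin{defi}
A decision rule $\Lambda$ maps $(\cD,{\bm x})$ to $H_1$ or $H_2$. With $\beta_i(\om):=\PP_{i,\om}[\Lambda\ne H_i]$, its error probability at $\om$ is
\begin{align*}
P_\Lambda(e|\om):=\pi_1\beta_1(\om)+\pi_2\beta_2(\om).
\end{align*}
\end{defi}

We put $\ep:=n/N$ and $d:=d_1+d_2$. Limits are taken along an arbitrary sequence of pairs $(n,N)$ with $n\to\infty$, and ``almost every'' refers to Lebesgue measure. The following condition is assumed throughout.

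\begin{condi}\label{Cond}
\begin{itemize}
\item[1)] $\Theta$ and $\Xi$ are open, and $P_\theta(x)$ and $P_\xi(x)$ are positive and real analytic in the parameter for each $x\in\mathcal A$.
\item[2)] The Fisher information matrices $I_1(\theta)$ and $I_2(\xi)$ are positive definite, and $\theta\mapsto P_\theta$ and $\xi\mapsto P_\xi$ are homeomorphisms onto their images.
\end{itemize}
\end{condi}
We write $I:=\mathrm{diag}(I_1,I_2)$, and we fix continuous positive probability densities $\mu$ on $\Theta$ and $\nu$ on $\Xi$.

\begin{rem}\label{RemCond}
The quantity in \cite{Saito} is $\sum_{\bm x}\min_i\pi_iP({\bm x}|{\bm y}_i,H_i)$, where $P({\bm x}|{\bm y}_i,H_i)$ is the predictive distribution. It is evaluated there by replacing the predictive distribution with a constant multiple of the true one. This replacement is not valid for the atypical sequences that cause errors. For example, for Bernoulli sources with uniform priors, if ${\bm y}_i$ has $m$ ones and ${\bm x}$ has $k$ ones, then
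\begin{align*}
P({\bm x}|{\bm y}_i,H_i)=\frac{(N+1)\binom Nm}{(N+n+1)\binom{N+n}{m+k}}\ge\frac{2^{-N-n}}{n+1}.
\end{align*}
For $N=\alpha n$ the exponent is thus at most $(1+\alpha)\ln2$, whereas $C$ is unbounded. We therefore do not use the results of \cite{Saito}, and we expand the codeword lengths around the data that cause the errors.
\end{rem}

\section{Preliminary: The Exponent and the Tilted Bayes Code}\label{Pre}
\subsection{The Exponent}
Let $\psi_s(P,P'):=-\ln\sum_xP(x)^sP'(x)^{1-s}$. If $P_\theta\ne P_\xi$, the maximum $C(\om):=\max_s\psi_s(P_\theta,P_\xi)$ is attained at a unique $\lambda=\lambda(\om)\in(0,1)$. Let $Q$ be the distribution proportional to $P_\theta^\lambda P_\xi^{1-\lambda}$, and define
\begin{align}
\sigma^2&:=\mathrm{Var}_Q\Big[\ln\frac{P_\theta}{P_\xi}\Big], &
\kappa&:=\frac{\pi_1^\lambda\pi_2^{1-\lambda}}{\sqrt{2\pi}\,\sigma\lambda(1-\lambda)},\notag\\
g_1&:=\EE_Q[\nabla_\theta\ln P_\theta],\quad g_2:=\EE_Q[\nabla_\xi\ln P_\xi], &
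V_i&:=g_i^{\top}I_i^{-1}g_i,\notag\\
V&:=\tfrac12\lambda(1-\lambda)(V_1+V_2), &
\Delta&:=\lambda V_1-(1-\lambda)V_2.\label{DefV}
\end{align}
These functions of $\om$ are real analytic. With $v:=(-I_1^{-1}g_1,\,I_2^{-1}g_2)$, we have
\begin{align}
\nabla C=-(\lambda g_1,(1-\lambda)g_2),\qquad \nabla C\cdot v=\Delta,\qquad v^\top Iv=V_1+V_2.\label{GradC}
\end{align}
We work on the open set $\Omega:=\{\om:P_\theta\neq P_\xi,\ \nabla C(\om)\ne0\}$, on which $V>0$ and $v\ne0$. For the \emph{full model}, in which both families consist of all positive distributions, $V_1=\chi^2(Q\|P_\theta)$ and $V_2=\chi^2(Q\|P_\xi)$. In that case $\Omega$ is the set of all pairs of distinct sources.

A rule that does not know the parameter must separate $\PP_{1,\om}$ from $\PP_{2,\om'}$ also when $\om'=(\theta',\xi')$ differs from $\om$. Put
\begin{align*}
\Psi_\ep(s,\om,\om'):=\ep^{-1}\psi_s(G_\om,G_{\om'})+\psi_s(P_\theta,P_{\xi'})=n^{-1}\psi_s(\PP_{1,\om},\PP_{2,\om'}).
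\end{align*}
Hoeffding's trade-off \cite{Hoeffding}, applied to all pairs $(\om,\om')$ as in \cite{Levitan}, suggests that an unimprovable common exponent $E$ of the two errors should satisfy
\begin{align}
E(\om)=\min_{\om'}\max_{s}\frac{\Psi_\ep(s,\om,\om')-(1-s)E(\om')}{s}.\label{Fixed}
\end{align}
The next proposition solves (\ref{Fixed}) in the sense of critical points, which is all that we use. It is proved in Appendix \ref{AppProp}, where the recursion for the coefficients is also given.

\begin{prop}\label{PropE}
There are real analytic functions $a_0=C$, $a_1=-V$, $a_2,a_3,\ldots$ on $\Omega$ with the following property. Every point of $\Omega$ is the center of an open ball $B$ with $\overline B\subset\Omega$ such that, for all small $\ep>0$, there are a $\cC^2$ function $E=E_\ep$ and $\cC^1$ maps $s=s_\ep$ and $S=S_\ep$ on a fixed neighborhood of $\overline B$ that satisfy:
\begin{itemize}
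\item[1)] $\|E-\sum_{k\le m}a_k\ep^k\|_{\cC^2}=O(\ep^{m+1})$ for every $m$. Moreover, $s=\lambda+O(\ep)$ and $S=\mathrm{id}+\ep v+O(\ep^2)$ uniformly, and $\|S-\mathrm{id}\|_{\cC^1}=O(\ep)$.
\item[2)] For every $\om\in B$, the function $\Phi(s,\om,\om'):=\Psi_\ep(s,\om,\om')-sE(\om)-(1-s)E(\om')$ and all its first derivatives vanish at $(s(\om),\om,S\om)$.
\end{itemize}
\end{prop}

Cover $\Omega$ by countably many such balls $B_1,B_2,\ldots$, with functions $E_{j,\ep}$. Choose $\ep_j>0$ so that $E_{j,\ep}$ is defined and takes values in $[0,\ep^{-1/2}]$ on $B_j$ for $\ep\le\ep_j$. Let $C_\ep:=E_{j,\ep}$ on $B_j\setminus\bigcup_{i<j}B_i$ if $\ep\le\ep_j$, and let $C_\ep:=0$ at all other points of $\Theta\times\Xi$. A compact subset of $\Omega$ meets only finitely many of these pieces. Hence, uniformly on it,
\begin{align}
C_\ep=C-V\ep+a_2\ep^2+\cdots+a_m\ep^m+O(\ep^{m+1})\quad\text{for every }m.\label{Series}
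\end{align}
The set $\Omega^*:=\bigcup_j(B_j\setminus\bigcup_{i<j}\overline B_i)$ is open and has full measure in $\Omega$. It can be made to contain any given point, by centering $B_1$ there. On its $j$th piece, $S$ denotes the map that belongs to $B_j$.

\subsection{The Bayes Code}
For a prior density $w$ on $\Theta\times\Xi$, the Bayes codeword length of the whole data under $H_i$ is
\begin{align*}
\ell_i(w):=-\ln\int\PP_{i,\om}(\cD,{\bm x})w(\om)\,d\om .
\end{align*}
The Bayes rule for $w$ accepts $H_1$ if and only if $\ell_2(w)-\ell_1(w)\ge\tau:=\ln(\pi_2/\pi_1)$. We denote by $\Lambda^*$ and $\Lambda^\circ$ the Bayes rules for
\begin{align*}
w^*(\om):=\mu(\theta)\nu(\xi)\qquad\text{and}\qquad w^\circ(\om)\propto e^{nC_{n/N}(\om)}\mu(\theta)\nu(\xi),
\end{align*}
respectively. The rule $\Lambda^*$ is the one in \cite{MerhavZiv} and \cite{Saito}.

\subsection{A Change of Measure}\label{Change}
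Fix a ball $B$ as in Proposition \ref{PropE}, a compact set $K\subset B$, and an open set $U$ with $K\subset U\subset B$. The estimates below are uniform in $\om\in K$, large $n$ and small $\ep$. The letters $c$ and $M$ denote positive constants that may change from line to line.

Let $\om'=S\om$, $s=s(\om)$ and $p_i(\cdot):=e^{nE(\cdot)}\PP_{i,\cdot}(\cD,{\bm x})$. Define
\begin{align*}
\QQ:=p_1(\om)^sp_2(\om')^{1-s},\qquad L:=\ln\frac{p_1(\om)}{p_2(\om')}.
\end{align*}
For arbitrary $(s,\om,\om')$, the sum of $p_1(\om)^sp_2(\om')^{1-s}$ over the data is $e^{-n\Phi}$. By Proposition \ref{PropE}, $\QQ$ is therefore a probability measure, and differentiation of the sum gives
\begin{align}
\EE_\QQ[L]=0,\qquad\EE_\QQ[\nabla\ln p_1(\om)]=0,\qquad\EE_\QQ[\nabla\ln p_2(\om')]=0.\label{Centered}
\end{align}
We have $\QQ=\tilde G^N\otimes\tilde Q^n$ with $\tilde G=G_\om+O(\ep)$ and $\tilde Q=Q+O(\ep)$. For any rule, the normalized errors are
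\begin{align}
\bar\beta_1&:=\sqrt n\,e^{nE(\om)}\beta_1(\om)=\sqrt n\,\EE_\QQ[e^{(1-s)L};\Lambda=H_2],\notag\\
\bar\beta_2&:=\sqrt n\,e^{nE(\om')}\beta_2(\om')=\sqrt n\,\EE_\QQ[e^{-sL};\Lambda=H_1].\label{Normalized}
\end{align}
Note that $\bar\beta_2$ concerns the point $S\om$. Since $S$ is $\cC^1$-close to the identity, an estimate of $\beta_2(\om)$ is obtained by enlarging $K$ slightly and using the base point $S^{-1}\om=\om+O(\ep)$.

Let $T_y$ be the type of the $N$ training pairs and $T_x$ the type of ${\bm x}$. Put
\begin{align*}
Z=(Z_y,Z_x):=\big(\sqrt N(T_y-\tilde G),\ \sqrt n(T_x-\tilde Q)\big),\qquad\cG_r:=\{|T_y-\tilde G|\le r\}.
\end{align*}

\begin{defi}
A point $\om$ is \emph{nonlattice} if the values $\ln(P_\theta(x)/P_\xi(x))$, $x\in\mathcal A$, do not lie in one arithmetic progression. A sequence of pairs $(n,N)$ is \emph{sharp at $\om$} if $N/n\to\infty$ and, in addition, $N=o(n^2)$ or $\om$ is nonlattice.
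\end{defi}

In a \emph{sharp limit}, the base point $\om=\om_n\in K$ converges to a point at which the sequence is sharp, and $\lambda,\sigma,\kappa$ are evaluated at that point. The next two lemmas are proved in Appendices \ref{AppL} and \ref{AppCode}.

\begin{lem}\label{LemL}
There is $\eta_0\in(0,1]$ such that the following hold.
\begin{itemize}
\item[1)] $\sqrt n\,\EE_\QQ[e^{\eta_0|Z|^2};u\le L\le u+1]\le M$ for all $u\in\mathbb R$.
\item[2)] $\sqrt n\,\QQ[|L-u|\le M]\ge ce^{-Mu^2/n}$ for $|u|\le cn$.
\item[3)] In a sharp limit, $\sqrt n\,\QQ[u\le L\le u']\to(u'-u)/(\sigma\sqrt{2\pi})$ for all fixed $u<u'$.
\end{itemize}
\end{lem}

\begin{lem}\label{LemCode}
Let $\delta_\ep:=\sup_U|C_\ep-E|$. For every $\eta>0$ there is $r>0$ such that, for all small $\ep$, we have on $\cG_r$
\begin{align}
|\ell_2(w^\circ)-\ell_1(w^\circ)-L|&\le\eta(1+|Z|^2)+2n\delta_\ep,\label{CodeTilt}\\
|\ell_2(w^*)-\ell_1(w^*)-L-n\ep\Delta|&\le\eta(1+|Z|^2+n\ep).\label{CodeFixed}
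\end{align}
\end{lem}

The last lemma turns these estimates into bounds on the errors.

\begin{lem}\label{LemErr}
\begin{itemize}
\item[1)] Every rule satisfies
\begin{align}
e^{-(1-s)u}\bar\beta_1+e^{su}\bar\beta_2\ge ce^{-Mu^2/n}\qquad(|u|\le cn).\label{Trade}
\end{align}
In particular, for every $M_1$ there is $c_1>0$ such that, for large $n$, if one of $\bar\beta_1,\bar\beta_2$ is at most $M_1$, then the other is at least $c_1$.
\item[2)] In a sharp limit, every sequence of rules satisfies $\liminf(\pi_1\bar\beta_1+\pi_2\bar\beta_2)\ge\kappa$.
\item[3)] Let $0<\eta\le\eta_0/2$, $r>0$ and $t\in\mathbb R$, and let $\ep$ be small depending on $r$. If on $\cG_r$ a rule accepts $H_2$ only when $L\le t+\eta(1+|Z|^2)$, then, with $M$ independent of $\eta,r,t$,
\begin{align}
\bar\beta_1&\le\sqrt n\,\EE_\QQ[e^{(1-s)L};L\le t+\sqrt\eta]+Me^{(1-s)t-\eta_0/\sqrt\eta}+e^{-n}\label{UpFine}\\
&\le Me^{(1-s)t}+e^{-n}.\label{UpCrude}
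\end{align}
The same holds with $(H_2,\bar\beta_1,L,1-s)$ replaced by $(H_1,\bar\beta_2,-L,s)$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
For 1), restrict both expectations in (\ref{Normalized}) to the event in Lemma \ref{LemL}-2). For the last claim, take a fixed $u$ of large absolute value and suitable sign, so that the term with the bounded error is at most $c/4$.

For 2), we have $\pi_1\bar\beta_1+\pi_2\bar\beta_2\ge\sqrt n\,\EE_\QQ\min\{\pi_1e^{(1-s)L},\pi_2e^{-sL}\}$. By Lemma \ref{LemL}-3), the lower limit is at least the sum of
\begin{align}
\frac{\pi_1}{\sigma\sqrt{2\pi}}\int_{-\infty}^\tau e^{(1-\lambda)u}du=\lambda\kappa
\qquad\text{and}\qquad
\frac{\pi_2}{\sigma\sqrt{2\pi}}\int_\tau^\infty e^{-\lambda u}du=(1-\lambda)\kappa.\label{Shares}
\end{align}

For 3), Hoeffding's inequality bounds the probability of the complement of $\cG_r$ by $Me^{-cr^2N}$ under $\PP_{1,\om}$ and $\PP_{2,\om'}$. Its contribution to $\bar\beta_i$ is at most $M\sqrt n\,e^{Mn-cr^2N}\le e^{-n}$ for small $\ep$. Next, suppose that $L\le t+\eta(1+|Z|^2)$ and $L-t-\sqrt\eta\in[k,k+1]$ for an integer $k\ge0$. Then $1\le\exp\{\eta_0(1+|Z|^2)-\eta_0(\sqrt\eta+k)/\eta\}$. By Lemma \ref{LemL}-1), this event contributes at most $M\exp\{(1-s)t+k-\eta_0/\sqrt\eta-2k\}$. Summing over $k$ gives (\ref{UpFine}), and Lemma \ref{LemL}-1) then gives (\ref{UpCrude}).
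\end{IEEEproof}

\section{Upper and Lower Bounds of $P_\Lambda(e|\om)$}\label{Main}
For $\om\in\Omega$ and a rule $\Lambda$, define
\begin{align*}
{\sf P}_{n,N}(\om):=\frac{\kappa(\om)}{\sqrt n}\exp\{-nC_{n/N}(\om)\},\qquad R_\Lambda(\om):=\frac{P_\Lambda(e|\om)}{{\sf P}_{n,N}(\om)}.
\end{align*}
The first theorem shows that the tilted Bayes code attains ${\sf P}_{n,N}$.

\begin{theorem}\label{ThmAch}
Under Condition \ref{Cond}, the following hold.
\begin{itemize}
\item[1)] For every compact $K\subset\Omega^*$ there are $M$, $n_0$ and $\alpha_0$ such that $|\ln R_{\Lambda^\circ}(\om)|\le M$ for all $\om\in K$, $n\ge n_0$ and $N\ge\alpha_0n$.
\item[2)] If $\om\in\Omega^*$ and the sequence $(n,N)$ is sharp at $\om$, then
\begin{align*}
-\ln P_{\Lambda^\circ}(e|\om)=nC_{n/N}(\om)+\frac12\ln n-\ln\kappa(\om)+o(1).
\end{align*}
\item[3)] If $N\ge n^{1+\gamma}$ for a fixed $\gamma>0$, then 1) and 2) hold with $\Omega$ in place of $\Omega^*$.
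\end{itemize}
\end{theorem}

\begin{IEEEproof}
By splitting $K$ into finitely many compact sets, we may use Section \ref{Change}. In 1) and 2) we take $U$ inside one piece of $\Omega^*$, so that $\delta_\ep=0$ for small $\ep$. In 3), Proposition \ref{PropE} and (\ref{Series}) give $\delta_\ep=O(\ep^m)$ for every $m$, so that $n\delta_\ep\to0$. In either case we may replace $C_\ep$ by $E$ in ${\sf P}_{n,N}$.

By (\ref{CodeTilt}), Lemma \ref{LemErr}-3) applies to $\bar\beta_1$ with $t=\tau+2n\delta_\ep$, and to $\bar\beta_2$ with $t=-\tau+2n\delta_\ep$. Take $\eta=\eta_0/2$. Then (\ref{UpCrude}) shows that $\bar\beta_1$ and $\bar\beta_2$ are bounded, and Lemma \ref{LemErr}-1) shows that both are bounded away from zero. Using the base points $\om$ and $S^{-1}\om$, we obtain 1).

In a sharp limit $\ep\to0$, so every fixed small $\eta$ is eventually allowed. We pass to the limit in (\ref{UpFine}) by Lemma \ref{LemL}-3), with the tail controlled by Lemma \ref{LemL}-1), and then let $\eta\to0$. By (\ref{Shares}),
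\begin{align*}
\limsup\pi_1\bar\beta_1\le\lambda\kappa,\qquad\limsup\pi_2\bar\beta_2\le(1-\lambda)\kappa.
\end{align*}
Lemma \ref{LemErr}-2) forces both sequences to converge to these values. Using the base points $\om$ and $S^{-1}\om$ again, we obtain $\sqrt n\,e^{nE(\om)}P_{\Lambda^\circ}(e|\om)\to\kappa$.
\end{IEEEproof}

We turn to the converse. It cannot hold at each point separately, because a rule may ignore $\cD$ and use the likelihood ratio test of one fixed parameter.

\begin{theorem}\label{ThmConv}
Under Condition \ref{Cond}, the following hold.
\begin{itemize}
\item[1)] Let $K\subset\Omega^*$ be compact. There is $\alpha_0$ such that for every $M_1$ there are $c_1>0$ and $n_0$ with the following property. For all $n\ge n_0$, $N\ge\alpha_0n$, $\om\in K$ and every rule $\Lambda$,
\begin{align*}
R_\Lambda(S\om)\le M_1\quad\Longrightarrow\quad R_\Lambda(\om)\ge c_1.
\end{align*}
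Here $|S\om-\om|=O(n/N)$.
\item[2)] If the sequence $(n,N)$ is sharp at $\om\in\Omega^*$, then every sequence of rules satisfies $\liminf\sup_WR_\Lambda\ge1$ for every neighborhood $W\subset\Omega$ of $\om$.
\item[3)] If $N/n\to\infty$, then every sequence of rules satisfies $\limsup R_\Lambda(\om)>0$ for almost every $\om\in\Omega$. Moreover,
\begin{align*}
\limsup R_\Lambda(\om)\ge1
\end{align*}
for almost every $\om\in\Omega$ at which the sequence $(n,N)$ is sharp.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
We work in one piece of $\Omega^*$, where $C_\ep=E$ for small $\ep$. Part 1) follows from Lemma \ref{LemErr}-1), since $\pi_1\bar\beta_1\le(\kappa R_\Lambda)(\om)$ and $\pi_2\bar\beta_2\le(\kappa R_\Lambda)(S\om)$.

Fix $m$, and let $\om_n$ tend to a point of this piece at which the sequence is sharp. Pair the type-I error at $S^j\om_n$ with the type-II error at $S^{j+1}\om_n$. Lemma \ref{LemErr}-2), applied for $j=0,\ldots,m-1$, and the continuity of $\kappa$ give
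\begin{align}
\liminf\sum_{j=0}^mR_\Lambda(S^j\om_n)\ge m.\label{Chain}
\end{align}
Taking $\om_n=\om$ and letting $m\to\infty$ proves 2).

For 3) we adapt the classical argument on superefficiency \cite{Bahadur}. Let $A$ be a compact subset of the piece, with measure $|A|>0$. For fixed $m$ and $j\le m$, the set $S^{-j}A$ has measure at least $(1-O(\ep))|A|$. It lies in the $O(\ep)$-neighborhood of $A$, whose measure tends to $|A|$. Hence
\begin{align}
A\cap S^{-1}A\cap\cdots\cap S^{-m}A\neq\emptyset\quad\text{for all small }\ep.\label{Recur}
\end{align}
If $R_\Lambda\to0$ on a set of positive measure, Egorov's theorem makes the convergence uniform on some such $A$. Then (\ref{Recur}) with $m=1$ contradicts 1).

If the last claim fails, there are $\gamma>0$, $n_1$ and such a set $A$, consisting of points at which the sequence is sharp, with $R_\Lambda\le1-\gamma$ on $A$ for all $n\ge n_1$. Choose $\om_n$ in the set (\ref{Recur}), and pass to a subsequence that converges in $A$. Then (\ref{Chain}) gives $(m+1)(1-\gamma)\ge m$, which is false for large $m$.
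\end{IEEEproof}

\begin{rem}
For $N=\alpha n$, the first parts of the two theorems show that $\min_\Lambda\max_KR_\Lambda$ stays between two positive constants as $n\to\infty$, for every closed ball $K\subset\Omega^*$ and every sufficiently large fixed $\alpha$. They also show that a rule with error $O({\sf P}_{n,N})$ at $S\om$ cannot have error $o({\sf P}_{n,N})$ at $\om$.
\end{rem}

\begin{rem}
The choices made in the construction change $C_\ep$ by less than any power of $\ep$, and we do not claim that the series (\ref{Series}) converges. If $N\ge n^{1+\gamma}$, finitely many of its terms determine ${\sf P}_{n,N}$ up to a factor $1+o(1)$. For instance, for the full model and $N/n^{3/2}\to\infty$,
\begin{align*}
{\sf P}_{n,N}=\frac{\kappa+o(1)}{\sqrt n}\exp\Big\{-nC+\frac{n^2}{2N}\lambda(1-\lambda)\big[\chi^2(Q\|P_\theta)+\chi^2(Q\|P_\xi)\big]\Big\}.
\end{align*}
\end{rem}

The theorems determine how much training is needed to match the test for known sources.

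\begin{cor}\label{CorThr}
Under Condition \ref{Cond}, the following hold.
\begin{itemize}
\item[1)] If $N/n\to\infty$, then $-\frac1n\ln P_{\Lambda^\circ}(e|\om)\to C(\om)$ for almost every $\om\in\Omega$. Otherwise, every sequence of rules has $\liminf-\frac1n\ln P_\Lambda(e|\om)<C(\om)$ for almost every $\om\in\Omega$.
\item[2)] If $\liminf N/n^2>0$, then $P_{\Lambda^\circ}(e|\om)=O(n^{-1/2}e^{-nC(\om)})$ for every $\om\in\Omega$. Otherwise, for every sequence of rules, this bound holds only on a null subset of $\Omega$.
\end{itemize}
\end{cor}

\begin{IEEEproof}
The positive statements follow from Theorem \ref{ThmAch} and (\ref{Series}). For the negative ones we may increase $N$, since a rule can ignore training samples.

In 1), suppose that the exponent is at least $C$ on a compact set $A$ of positive measure in one piece of $\Omega^*$. Pass to a subsequence on which $N/n$ is bounded, and increase $N$ to $\alpha n$ for a large integer $\alpha$. Then $C_{1/\alpha}<C$ on $A$, so $R_\Lambda\to0$ on $A$. By (\ref{Recur}), $A$ contains a pair $\om,S\om$. This contradicts Theorem \ref{ThmConv}-1).

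In 2), pass to a subsequence with $N=o(n^2)$, and increase $N$ to at least $n^{3/2}$. Then $\sqrt n\,e^{nC}{\sf P}_{n,N}\to\infty$ on $\Omega$, and Theorem \ref{ThmConv}-3) applies.
\end{IEEEproof}

Finally, we evaluate the Bayes rule with a fixed prior.

\begin{theorem}\label{ThmBayes}
Under Condition \ref{Cond}, let $N/n\to\infty$ and $N=o(n^2)$. Then, for every $\om\in\Omega$,
\begin{align*}
-\ln P_{\Lambda^*}(e|\om)=nC+\frac12\ln n-\frac{n^2}N\big(V^*+o(1)\big),\qquad V^*:=V+\max\{\lambda\Delta,-(1-\lambda)\Delta\}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Put $D:=n\ep$, so that $D\to\infty$ and $D=o(n)$. By (\ref{CodeFixed}), Lemma \ref{LemErr}-3) applies to $\bar\beta_1$ with $t=\tau-D\Delta+\eta D$, and to $\bar\beta_2$ with $t=-\tau+D\Delta+\eta D$. Since $\eta$ is arbitrary,
\begin{align}
\ln\bar\beta_1\le-(1-\lambda)\Delta D+o(D),\qquad\ln\bar\beta_2\le\lambda\Delta D+o(D).\label{BayesUp}
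\end{align}
Use (\ref{Trade}) with $u=-(\Delta+\gamma)D$, where $\gamma>0$ is fixed. Its right side is $e^{o(D)}$, while $e^{su}\bar\beta_2\le e^{-\lambda\gamma D+o(D)}$. Hence $\ln\bar\beta_1\ge-(1-\lambda)(\Delta+\gamma)D+o(D)$. Likewise, $u=-(\Delta-\gamma)D$ gives $\ln\bar\beta_2\ge\lambda(\Delta-\gamma)D+o(D)$. Thus both relations in (\ref{BayesUp}) are equalities. It remains to use $nE=nC-VD+o(D)$.
\end{IEEEproof}

\section{Numerical Calculation}\label{Example}
Let $P_\theta$ and $P_\xi$ be Bernoulli distributions with $\theta\ne\xi$. Then $Q$ is Bernoulli with parameter $q$, where
\begin{align*}
q=\frac{\ln\frac{1-\theta}{1-\xi}}{\ln\frac{\xi(1-\theta)}{\theta(1-\xi)}},\qquad V_1=\frac{(q-\theta)^2}{\theta(1-\theta)},\qquad V_2=\frac{(q-\xi)^2}{\xi(1-\xi)}.
\end{align*}
The table lists the two cases considered in \cite{Saito} and an asymmetric one.
\begin{center}
\begin{tabular}{c|ccccc}
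 & $(\theta,\xi)$ & $\lambda$ & $C$ & $V$ & $V^*$\\ \hline
Case 1 & $(0.55,\,0.45)$ & $0.5$ & $0.00503$ & $1/396$ & $1/396$\\
Case 2 & $(0.3,\,0.7)$ & $0.5$ & $0.0872$ & $1/21$ & $1/21$\\
Case 3 & $(0.01,\,0.5)$ & $0.380$ & $0.273$ & $0.287$ & $0.451$
\end{tabular}
\end{center}
In Case 2 with $n=10^3$ and $N=10^4$, the leading factor $\exp(Vn^2/N)$ due to learning is about $117$. In Cases 1 and 2, symmetry gives $\Delta=0$, so a fixed prior loses nothing at order $n^2/N$. In Case 3, $\Lambda^*$ needs about $1.57$ times as many training samples as $\Lambda^\circ$ to reach the same term of this order.

Since $\Delta$ is analytic and is nonzero in Case 3 and in its mirror image, $V^*>V$ for almost every Bernoulli pair. At these pairs $P_{\Lambda^*}(e|\om)/P_{\Lambda^\circ}(e|\om)\to\infty$ throughout the range $n\ll N\ll n^2$.

\appendices
\section{Proof of Proposition \ref{PropE}}\label{AppProp}
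Fix $\om_0\in\Omega$. All balls below are centered at $\om_0$. We first obtain an exponentially accurate solution by the iteration technique of Neishtadt \cite{Neishtadt}, and then correct it to an exact one. Difference equations with a small step, of which (\ref{Fixed}) is a relative, are studied in \cite{Fruchard}.

\subsection{The Operator}
Write $\om'=\om+\ep h$ with $h=(h_1,h_2)$, and $\psi=\psi_s(P_\theta,P_\xi)$. Since $\psi_s(G_\om,G_{\om+u})=\frac12s(1-s)u^\top Iu+O(|u|^3)$, we have $\Psi_\ep=\psi+\ep b$. Here $b(s,h,\om,\ep)$ is analytic also at $\ep=0$, where it equals $\frac12s(1-s)h^\top Ih+\nabla_\xi\psi\cdot h_2$. For a function $E$, put
\begin{align*}
J_E(s,h,\om):=\frac{\psi+\ep b-(1-s)E(\om+\ep h)}{s}.
\end{align*}
With $(z,p)=(E(\om'),\nabla E(\om'))$, the derivatives of $J_E$ in $s$ and $h$ vanish if
\begin{align}
s\,\partial_s(\psi+\ep b)-(\psi+\ep b)+z=0,\qquad\nabla_hb-(1-s)p=0.\label{Crit}
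\end{align}
For $\ep=0$ and $(z,p)=(C,\nabla C)$, (\ref{GradC}) shows that $(s,h)=(\lambda,v)$ solves (\ref{Crit}). The Jacobian in $(s,h)$ is block triangular there, with diagonal blocks $-\lambda\sigma^2$ and $\lambda(1-\lambda)I$. Substitute $\om=\om'-\ep h$. The implicit function theorem then gives $(s,h)$ as a holomorphic function of $(\om',z,p,\ep)$ near $(\om_0,C(\om_0),\nabla C(\om_0),0)$, which is real for real arguments.

Fix small $r_0,\eta_1\in(0,1)$. Let $E$ be a $\cC^2$ function on a real ball, or a holomorphic function on a complex ball, of radius $r\le2r_0$, with $\|E-C\|_{\cC^2}\le\eta_1$. The map
\begin{align*}
\om'\mapsto\om'-\ep\,h(\om',E(\om'),\nabla E(\om'),\ep)
\end{align*}
is $O(\ep)$-close to the identity in $\cC^1$. It is therefore injective, and it has an inverse $S_E$ on the ball of radius $r-M|\ep|$, with $\|S_E-\mathrm{id}\|_{\cC^1}=O(\ep)$. This assigns to each $\om$ a critical point $(s,h)$ of $J_E$, with $\om'=S_E\om$. Let $\cH E(\om)$ be the value of $J_E$ there. If $\|E-C\|_{\cC^2}=O(\ep)$, then
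\begin{align}
s=\lambda(\om)+O(\ep),\qquad S_E\om=\om+\ep v(\om)+O(\ep^2).\label{Near}
\end{align}

A critical value may be differentiated with the critical point held fixed. This has three consequences. First,
\begin{align}
\frac{d}{dt}\cH(E+tu)(\om)=-\frac{1-s}{s}\,u(\om'),\label{Env}
\end{align}
where $(s,\om')$ belongs to $E+tu$. Second, at $\ep=0$ we have $\cH C=C$ and, by (\ref{DefV}) and (\ref{GradC}),
\begin{align}
\lambda\,\partial_\ep\cH C=b-(1-\lambda)\nabla C\cdot v=V-(1-\lambda)V_2-(1-\lambda)\Delta=-V.\label{FirstCoef}
\end{align}
Third, $\nabla\cH E(\om)=[\nabla_\om(\psi+\ep b)-(1-s)p]/s$. Thus $(\om,\cH E(\om),\nabla\cH E(\om))$ is an analytic function of $(\om',z,p,\ep)$. Write $j^2E:=(E,\nabla E,\nabla^2E)$. By the chain rule, $\cH E$ is $\cC^2$, and
\begin{align}
(\om,\,j^2\cH E(\om))\ \text{is a fixed analytic function of}\ (\om',\,j^2E(\om'),\,\ep).\label{Jet}
\end{align}

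\subsection{An Exponentially Accurate Fixed Point}
In this step, functions are holomorphic, $\ep$ may be complex, and $\|\cdot\|_r$ is the supremum norm on the complex ball of radius $r$. Define
\begin{align}
\cT E:=(1-\lambda)E+\lambda\cH E,\qquad E^{(0)}:=C,\qquad E^{(k+1)}:=\cT E^{(k)},\label{Recursion}
\end{align}
and $u_k:=E^{(k+1)}-E^{(k)}$. By (\ref{FirstCoef}), $u_0=-\ep V+O(\ep^2)$. Choose $M_1$ so that $\|u_0\|_{\cC^2}\le(M_1-1)|\ep|$ on the ball of radius $r_0$. Call $E$ \emph{good} on a ball if $\|E-C\|_{\cC^2}\le M_1|\ep|$ there.

Suppose that $E$ and $E+u$ are good on the ball of radius $r$. By (\ref{Near}) and (\ref{Env}),
\begin{align*}
\frac d{dt}\cT(E+tu)(\om)=(1-\lambda)\{u(\om)-u(\om')\}+O(\ep)\,u(\om')\qquad(0\le t\le1).
\end{align*}
Since $|\om'-\om|=O(\ep)$, Cauchy's estimate gives a constant $M_2$ with
\begin{align}
\|\cT(E+u)-\cT E\|_{r-\rho}\le\frac{M_2|\ep|}{\rho}\|u\|_r\qquad(M_2|\ep|\le\rho<r).\label{Contract}
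\end{align}

We apply (\ref{Contract}) repeatedly, starting at radius $r_0$. Each step lowers the radius by $2\rho$: one $\rho$ is used to bound the supremum of $u_{k+1}$, and the other to bound its $\cC^2$ norm, at the cost of a factor $M\rho^{-2}$.

In the first three steps, take $\rho=r_0/24$. This gives $\|u_k\|_{\cC^2}=O(\ep^{k+1})$ for $k\le3$. In the next $\lfloor r_0/(24M_2|\ep|)\rfloor$ steps, take $\rho=3M_2|\ep|$. Each of these divides the bound on the supremum by $3$, so the $\cC^2$ norms produced in them sum to $O(\ep^{-2}\ep^4)$. Thus $\sum_{k\ge1}\|u_k\|_{\cC^2}=O(\ep^2)$, and by induction all iterates are good when $|\ep|$ is small. The radius never falls below $r_0/2$.

Let $u_k$ be the last increment, and put $\bar E:=E^{(k)}$. Then $\cH\bar E-\bar E=u_k/\lambda$. Hence there is $\delta>0$ such that, for small $\ep>0$, on the ball of radius $r_0/4$,
\begin{align}
\|\cH\bar E-\bar E\|_{\cC^2}\le e^{-2\delta/\ep},\qquad\|\cH\bar E\|_{\cC^3}\le M.\label{Residual}
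\end{align}

Now fix $m\ge1$. Applying (\ref{Contract}) $m$ times with $\rho=r_0/(8m)$ gives $\|u_{m+j}\|_{3r_0/8}\le O(\ep^m)\|u_j\|_{r_0/2}$. Since $\sum_j\|u_j\|_{r_0/2}=O(\ep)$, both $u_m$ and $\bar E-E^{(m)}$ are $O(\ep^{m+1})$ on the ball of radius $3r_0/8$. The function $E^{(m)}$ is holomorphic in $(\om,\ep)$. Define
\begin{align*}
a_m:=\text{the coefficient of }\ep^m\text{ in }E^{(m)}.
\end{align*}
Then $a_0=C$, $a_1=-V$, and $\bar E=\sum_{k\le m}a_k\ep^k+O(\ep^{m+1})$ in $\cC^2$ on the ball of radius $r_0/4$. The germ of $E^{(m)}$ at $(\om,0)$ is determined by (\ref{Recursion}) and by the branch of (\ref{Crit}) through $(\lambda(\om),v(\om))$. Therefore $a_m$ does not depend on $\om_0$ and is defined on all of $\Omega$.

\subsection{An Exact Fixed Point}
From now on, everything is real. If $\|E-\bar E\|_{\cC^2}\le\eta_1/2$ on the ball of radius $r_0/4$, then
\begin{align}
|j^2\cH E(\om)-j^2\cH\bar E(\om)|\le M\|E-\bar E\|_{\cC^2}\qquad(|\om-\om_0|\le r_0/8).\label{Lip}
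\end{align}
Indeed, define $\bar\om$ by $S_{\bar E}\bar\om=S_E\om$. By (\ref{Jet}), both $|\om-\bar\om|$ and $|j^2\cH E(\om)-j^2\cH\bar E(\bar\om)|$ are at most $M\|E-\bar E\|_{\cC^2}$. The $\cC^3$ bound in (\ref{Residual}) then gives (\ref{Lip}).

Let $r_1<r_0/16$. Take a smooth function $\phi$ that equals $1$ on the ball of radius $r_1$, has support in the open ball of radius $2r_1$, and satisfies $\|\phi\|_{\cC^2}\le Mr_1^{-2}$. Define
\begin{align*}
F_0:=\bar E,\qquad F_{j+1}:=\bar E+\phi\,(\cH F_j-\bar E).
\end{align*}
By (\ref{Residual}) and (\ref{Lip}), there is $M_3\ge1$, independent of $r_1$, such that
\begin{align*}
\|F_j-\bar E\|_{\cC^2}\le(M_3r_1^{-2})^je^{-2\delta/\ep}
\end{align*}
as long as these bounds stay below $\eta_1/2$. Put $v_0:=v(\om_0)\neq0$ and $j_*:=\lceil8r_1/(\ep|v_0|)\rceil$. Fix $r_1$ so small that
\begin{align*}
\frac{8r_1}{|v_0|}\ln(M_3r_1^{-2})<\delta
\end{align*}
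and that $|v-v_0|\le|v_0|/4$ on the ball of radius $2r_1$. For small $\ep$ we then have $\|F_j-\bar E\|_{\cC^2}\le e^{-\delta/\ep}$ for all $j\le j_*+1$.

The iteration has become stationary by then. To see this, put $f(\om):=v_0\cdot(\om-\om_0)/|v_0|$. By (\ref{Near}), $f(S_{F_j}\om)\ge f(\om)+\ep|v_0|/2$ on the support of $\phi$. We claim that, for $j\le j_*$,
\begin{align*}
F_{j+1}=F_j\quad\text{on the open set }W_j:=\{f>2r_1-j\ep|v_0|/2\}.
\end{align*}
This holds for $j=0$, because $\phi$ vanishes on $W_0$. Suppose that it holds for some $j<j_*$, and let $\om\in W_{j+1}$ lie in the support of $\phi$. Then $S_{F_j}\om\in W_j$, so $F_{j+1}$ and $F_j$ agree near this point. By injectivity, $S_{F_{j+1}}\om=S_{F_j}\om$, and hence $\cH F_{j+1}(\om)=\cH F_j(\om)$. Thus $F_{j+2}(\om)=F_{j+1}(\om)$, which proves the claim.

Since $W_{j_*}$ contains the support of $\phi$, the function $E:=F_{j_*}$ satisfies $\cH E=E$ on the ball of radius $r_1$. Let $B$ be the ball of radius $r_1/2$, let $S:=S_E$, and let $s(\om)$ be the corresponding critical value of $s$. Part 1) of the proposition follows from (\ref{Near}) and the expansion of $\bar E$.

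For part 2), note that $\Phi=s\{J_E-E(\om)\}$. Hence $\Phi$, $\partial_s\Phi$ and $\nabla_{\om'}\Phi$ vanish at $(s(\om),\om,S\om)$. Differentiating the identity $\Phi(s(\om),\om,S\om)=0$ shows that $\nabla_\om\Phi$ vanishes there too. \hfill$\blacksquare$

\section{Proof of Lemma \ref{LemL}}\label{AppL}
By (\ref{Centered}), $L$ is under $\QQ$ a sum of independent centered terms. The $n$ test terms are centered copies of $\ln(P_\theta/P_{\xi'})$; they are bounded and have variance $\sigma^2+O(\ep)$. The $N$ training terms are centered copies of $\ln(G_\om/G_{\om'})$; they are $O(\ep)$ and have variance $\ep^2(V_1+V_2+O(\ep))$. In particular, $\mathrm{Var}\,L=n(\sigma^2+O(\ep))$, and the third absolute moments sum to $O(n)$.

1) Split ${\bm x}$ into two halves, with standardized types $Z'$ and $Z''$. Then $|Z_x|^2\le|Z'|^2+|Z''|^2$, so
\begin{align*}
e^{\eta_0|Z|^2}\le e^{\eta_0|Z_y|^2+2\eta_0|Z'|^2}+e^{\eta_0|Z_y|^2+2\eta_0|Z''|^2}.
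\end{align*}
For small $\eta_0$, both terms have bounded expectation by Hoeffding's inequality. Each term is independent of one half of ${\bm x}$. Condition on all the other data. By the Berry--Esseen theorem for that half, $L$ falls in a given unit interval with conditional probability at most $M/\sqrt n$.

2) Let $\Gamma(t):=\ln\EE_\QQ e^{tL}$. Then $\Gamma\ge0$, $\Gamma'(0)=0$, and $cn\le\Gamma''(t)\le Mn$ for $|t|\le1$. For $|u|\le cn$, choose $t$ with $\Gamma'(t)=u$, so that $|t|\le|u|/(cn)\le1$. Under the product measure $\QQ_t:=e^{tL-\Gamma(t)}\QQ$, the Berry--Esseen theorem gives $\QQ_t[|L-u|\le M]\ge n^{-1/2}$ for a suitable $M$ and large $n$. On this event, $\QQ/\QQ_t\ge e^{-tu-M}$, which proves 2).

3) Let $\varphi$ be the characteristic function of $L$. We use the standard criterion for local limit theorems \cite[Ch.~10]{Breiman}: it suffices to show that $\sqrt n\,\EE_\QQ f(L)\to(\sigma\sqrt{2\pi})^{-1}\int f$ for every continuous integrable $f$ whose Fourier transform $\hat f$ has compact support. We have
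\begin{align*}
\sqrt n\,\EE_\QQ f(L)=\frac{\sqrt n}{2\pi}\int\hat f(t)\varphi(t)\,dt.
\end{align*}
There is $t_0>0$ with $|\varphi(t)|\le e^{-cnt^2}$ for $|t|\le t_0$, and $\varphi(t/\sqrt n)\to e^{-\sigma^2t^2/2}$. This range gives the required limit. It remains to show that $\sqrt n\int_{t_0\le|t|\le T}|\varphi|\to0$ for each $T$.

Let $\varphi_x$ be the characteristic function of one test term. If the limit point is nonlattice, then $|\varphi_x|\le1-c$ on this range for large $n$, and we are done. Otherwise $N\ep^2=n^2/N\to\infty$, and the training terms give $|\varphi(t)|\le e^{-cN\ep^2t_0^2}|\varphi_x(t)|^n$ on this range. Let $\gamma_n$ be the difference between the largest and smallest values of a test term. It is bounded away from $0$ and $\infty$, and $|\varphi_x(t)|^2\le1-c(1-\cos\gamma_nt)$. Hence $\sqrt n\int_{-T}^T|\varphi_x|^n$ is bounded, and the claim follows. \hfill$\blacksquare$

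\section{Proof of Lemma \ref{LemCode}}\label{AppCode}
We apply Laplace's method as in \cite{ClarkeBarron}, with the centers $\om_1:=\om$ under $H_1$ and $\om_2:=\om'$ under $H_2$. Let $k=1$ for $w^\circ$ and $k=0$ for $w^*$. The normalizing constant of $w^\circ$ cancels in $\ell_2-\ell_1$, so we omit it. Put
\begin{align*}
f_i(u)&:=\ln\PP_{i,\om_i+u}(\cD,{\bm x})+knE(\om_i+u),\qquad Y^2:=1+|Z|^2+(1-k)n\ep,\\
\zeta&:=\sum_{y\in\mathcal A^2}Z_y(y)\nabla\ln G_\om(y)-(1-k)\sqrt{n\ep}\,\nabla C(\om).
\end{align*}
We choose a small radius $\rho$ depending on $\eta$, then $r$ depending on $\rho$, and finally take $\ep$ small. Note that $N\ge1/\ep$.

The gradient $\nabla\ln p_i(\om_i)$ is affine in the types, and it has mean zero by (\ref{Centered}). It is therefore linear in $Z$. Using also $\nabla E(\om_i)=\nabla C(\om)+O(\ep)$ and $\nabla^2E=O(1)$, we obtain, on $\cG_r$ and for $|u|\le\rho$,
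\begin{align*}
\nabla f_i(0)=\sqrt N\{\zeta+O(\sqrt\ep\,Y)\},\qquad\nabla^2f_i(u)=-N\{I(\om)+O(\rho+r+\ep)\}.
\end{align*}
Thus, on $|u|\le\rho$, the function $e^{f_i(u)-f_i(0)}$ lies between the two Gaussian functions
\begin{align*}
\exp\{\nabla f_i(0)\cdot u-\tfrac12(1\pm\gamma)Nu^\top I(\om)u\},\qquad\gamma=O(\rho+r+\ep).
\end{align*}
Their centers have norm $O(Y/\sqrt N)=O(r+\sqrt\ep)\le\rho/2$, so almost all of their mass lies in this ball. Since $|\zeta|=O(Y)$ and $w^*$ is continuous, the integral $X_i:=\int_{|u|\le\rho}e^{f_i(u)-f_i(0)}w^*(\om_i+u)\,du$ satisfies $X_i\ge cN^{-d/2}$ and
\begin{align}
\Big|\ln X_i-\ln\frac{(2\pi/N)^{d/2}w^*(\om)}{\sqrt{\det I(\om)}}-\frac12\zeta^\top I(\om)^{-1}\zeta\Big|\le\frac\eta8Y^2.\label{Laplace}
\end{align}
Replacing $E$ by $C_\ep$ in the integrand changes $\ln X_i$ by at most $kn\delta_\ep$.

Next, let $|\tilde\om-\om_i|>\rho$. By Condition \ref{Cond}-2) and compactness, $|G_{\tilde\om}-G_{\om_i}|$ is bounded below by a positive constant that depends on $\rho$. Since $C_\ep\le\ep^{-1/2}$ and $E\ge0$, Pinsker's inequality gives, on $\cG_r$,
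\begin{align*}
\frac1N\big\{\ln\PP_{i,\tilde\om}(\cD,{\bm x})+knC_\ep(\tilde\om)-f_i(0)\big\}
\le D(T_y\|G_{\om_i})-D(T_y\|G_{\tilde\om})+M\ep+\sqrt\ep\le-c(\rho),
\end{align*}
where $D(\cdot\|\cdot)$ is the relative entropy. These parameters contribute at most $e^{-c(\rho)N}\le\frac\eta8X_i$.

The two subtracted terms in (\ref{Laplace}) do not depend on $i$. Hence
\begin{align*}
|\ell_2-\ell_1-\{f_1(0)-f_2(0)\}|\le\tfrac12\eta Y^2+2kn\delta_\ep.
\end{align*}
For $k=1$, we have $f_1(0)-f_2(0)=L$, which gives (\ref{CodeTilt}). For $k=0$, (\ref{GradC}) gives
\begin{align*}
f_1(0)-f_2(0)=L+n\{E(\om')-E(\om)\}=L+n\ep\Delta+O(n\ep^2),
\end{align*}
and (\ref{CodeFixed}) follows. \hfill$\blacksquare$

\end{document}
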